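\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}

\begin{document}
\title{How Many Issues Can a Representative Democracy Get Right?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population that is wrong on average can still decide correctly by delegating to its better informed members. Magdon-Ismail and Xia proved this for any fixed number of independent issues, as the number $n$ of voters grows. We determine how many such issues one institution can handle. Let $I$ be the large-deviation rate for a voter's average competence to reach $\frac12$.
\begin{enumerate}
\item One legislature can be right on about $(\ln n)/I$ issues and no more. The optimal group size is exponential in the number of issues, and we find its exact asymptotics.
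\item No hierarchy of weighted majority votes with $t$ tiers can be right on more than $C^t\ln n$ issues, for a constant $C$. On much longer agendas the best hierarchy is asymptotically no more accurate than one arbitrary voter, even if it is designed after all votes are known.
\item When voters sit only in large assemblies, each tier exactly doubles the threshold, to $2^{t-1}(\ln n)/I$.
\item If memberships may overlap, a constant number of tiers can be right on $e^{\Theta(n)}$ issues.
\end{enumerate}
\end{abstract}

\section{Introduction}
Suppose that a country of $n$ voters faces $d$ binary issues, and that on each of them the average voter is more likely to be wrong than right. For instance, let a voter's \emph{competence} on an issue, her probability of voting correctly, be uniform on $[0.45,0.52]$, independently across voters and issues. Referenda then fail on every issue with near certainty.

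Magdon-Ismail and Xia~\cite{MX} showed that representation can repair this. Split the voters into groups, let each group elect the member with the largest sum of competences, and let the representatives vote by majority. For every fixed $d$ and a suitable group size, this \textsc{max-sum} legislature gets all $d$ issues right with probability tending to $1$ as $n\to\infty$.

Now take their population of $n=235$ million and an agenda of $100$ issues. With probability above $0.9999$, nobody in the country has an average competence of $\frac12$ or more on this agenda (Section~\ref{sec:num}). Every legislature then leans the wrong way on some issue, whoever sits in it and however its votes are weighted.

Other institutions are available. Local assemblies can instruct delegates to regional councils, which instruct delegates to a federal one. Such a hierarchy does not need generalists, because different branches can be right on different issues. It can also use unequal weights, chairs and casting votes. This leads to the following questions.

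\medskip\noindent{\bf Key questions.}
\begin{enumerate}
\item How many issues can one legislature get right, and how many members should it have?
\item How much more can any hierarchy of representative bodies achieve, and which of its features imposes the limit?
\end{enumerate}
As in~\cite{MX}, the same institution must decide every issue. The designer knows all competences, but she cannot appoint a new government for each question.

\subsection{Our Contributions}
Let $p<\frac12$ be the mean competence. The chance that a voter's average competence over $d$ issues exceeds $\frac12$ is $\rho_d=e^{-(I+o(1))d}$ for a constant $I>0$. We begin with a single legislature.

\medskip\noindent{\bf Theorems~\ref{thm:size} and~\ref{thm:one} (one tier, informally put).} For a regular competence distribution:
\begin{enumerate}
\item The optimal group size is asymptotic to $e^{2-\gamma}/\rho_d=\Theta(\sqrt d\,e^{Id})$, where $\gamma$ is Euler's constant. So the optimal number of representatives is about $24\%$ of the number of voters who beat a coin on average.
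\item The largest number of issues that a legislature can reliably get right is
\[
\frac{\ln n-\frac52\ln\ln n-\ln\ln\ln n}{I}+O(1).
\]
\textsc{Max-sum} attains this. A planner who picks any members and any weights gains only $O(1)$ issues.
\end{enumerate}
Our main theorem shows that the logarithm persists in all hierarchies.

\medskip\noindent{\bf Theorem~\ref{thm:main} (the logarithmic barrier, informally put).} If $d\ge C^t\epsilon^{-4}\ln n$, then with high probability every $t$-tier hierarchy of weighted majority votes is right on at most $(p+\epsilon)d$ issues. The constant $C$ depends only on $p$.

\medskip
There is no restriction on the shape of the hierarchy, the sizes of its bodies or their weights. The fraction $p$ is what a single arbitrary voter achieves. The exponential dependence on $t$ is necessary, and for a natural class we find it exactly.

\medskip\noindent{\bf Theorem~\ref{thm:double} and Corollary~\ref{cor:tiers} (the value of a tier, informally put).}
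\begin{enumerate}
\item If voters sit only in large assemblies, the threshold for $t$ tiers is $2^{t-1}(\ln n)/I$. With equal weights and unlimited tiers it is $n^{\kappa+o(1)}$, where $\kappa=1-\log_32\approx0.369$.
\item Among all hierarchies, $\Theta(\log(d/\ln n))$ tiers are necessary and sufficient when $\ln n\ll d\le n^{0.36}$.
\end{enumerate}
Finally, we identify the source of the barrier. In a hierarchy nobody sits in two bodies, and every body treats the two alternatives alike. Both properties are needed.

\medskip\noindent{\bf Theorem~\ref{thm:escape} (beyond the barrier, informally put).} With overlapping memberships, a constant number of tiers can get $e^{\Theta(n)}$ issues right. Without overlap but with vetoes, three tiers can get $\Omega(\sqrt{n/\ln n})$ issues right.

\subsection{Related Work and Discussions}
The independent-issues model and the \textsc{max-sum} process come from Magdon-Ismail and Xia~\cite{MX}. They bound the optimal group size in terms of a size $K_*$ that already lifts competence above $\frac12+\epsilon$ on all issues. The bound is $O(\ln d)$ when $K_*$ and $\epsilon$ are constants. Our results do not contradict that theorem, but they show that for independent issues with $p<\frac12$, the size $K_*$ is itself exponential in $d$. Revel, Lin and Halpern~\cite{RLH} continued the study of optimal size for one issue, with the best voters chosen centrally. We are not aware of earlier bounds on the number of issues in this model.

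The leading term $(\ln n)/I$ for one tier is an instance of a known phenomenon. A legislature needs the convex hull of the competence vectors to meet $(\frac12,1]^d$, and random convex hulls are governed by half-space probabilities; see Dyer, F\"uredi and McDiarmid~\cite{DFM} and Hayakawa, Lyons and Oberhauser~\cite{HLO}. Theorem~\ref{thm:one} must also account for the noise in the votes.

Convexity does not constrain hierarchies in this way. H\"aggstr\"om, Kalai and Mossel~\cite{HKM} showed that for any monotone neutral rule other than a weighted majority, some distribution of votes makes the rule always choose the alternative that each voter usually rejects. We ask when independent issues can supply such a distribution. B\"ottcher and Kernell~\cite{BK} study the accuracy of hierarchies on one issue. Wang, Su and Plotkin~\cite{WSP} find that added layers of voting help in a different, evolutionary model of prediction. Bartholdi et al.~\cite{BHJTY} study winning coalitions in hierarchies of simple majorities. The exponent $\log_32$ appears in their work, and so does the row-and-column coalition that we use in Theorem~\ref{thm:escape}.

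A hierarchy is also a read-once threshold network with nonnegative weights and no biases, so Theorem~\ref{thm:main} bounds a storage capacity in the sense of Cover~\cite{Cover}. Counting hierarchies directly cannot give a logarithmic bound, because their number is at least exponential in $n$. We instead replace each hierarchy by a small random formula. Dinur and Friedgut~\cite{DF} showed that intersecting families are essentially contained in juntas, but that statement allows a set of exceptional inputs, and here the $d$ issues could all be exceptional. Our replacement is valid on every input. Its proof borrows the random-walk method of Frankl~\cite{Frankl} and the sampling of weighted votes used by Schapire et al.~\cite{SFBL}.

\section{Modeling Representative Democracy with Many Issues}
Fix a distribution $F$ on $[0,1]$ that has mean $p<\frac12$ and gives positive mass to $(\frac12,1]$. Constants may depend on $F$ unless we say otherwise.

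\begin{dfn}
The model has the following components.
\begin{itemize}
\item {\bf Competences and votes.} There are $n\ge2$ voters and $d\ge2$ issues. The competences $q_{ij}$ of voter $i$ on issue $j$ are i.i.d.\ from $F$. Given them, the votes $x_{ij}$ are independent, equal to $1$ (correct) with probability $q_{ij}$ and to $0$ otherwise.
\item {\bf Bodies.} A body has finitely many members, with weights $w_i\ge0$ that sum to $1$. If the members output $y_i\in\{0,1\}$, the body outputs $1$ when $\sum_iw_iy_i>\frac12$ and $0$ otherwise.
\item {\bf Hierarchies.} A hierarchy is a finite rooted tree whose leaves are distinct voters. Each internal node is a body whose members are its children. The number of \emph{tiers} is the height of the tree. The decision on issue $j$ is the output $H(x^j)$ of the root on $x^j=(x_{1j},\dots,x_{nj})$.
\item {\bf Designs.} A design chooses a hierarchy from the competences, possibly at random. It \emph{succeeds} if all $d$ decisions are correct. Given $d=d(n)$, it is \emph{consistent} if its probability of success tends to $1$ as $n\to\infty$.
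\end{itemize}
\end{dfn}
As in~\cite{MX}, ties count as errors. A casting vote is a small change of weights, so it is included. Voters need not all be leaves, and elections enter through the choice of leaves. A \emph{legislature} is a hierarchy with one tier.

\begin{ex}[Groups and the Max-Sum Process]\label{ex:ms}
Form $L=\lfloor n/K\rfloor$ groups of size $K$, ignoring leftover voters. Each group applies the same selection process to its own competences, and the $L$ selected voters form a legislature with equal weights. \textsc{Max-sum} selects the member $i$ with the largest score
\[
S_d^{(i)}=\sum_{j=1}^d\left(q_{ij}-\tfrac12\right).
\]
Let $m_K=\Exp\max_{i\le K}S_d^{(i)}$. By symmetry, the selected voter is correct on each issue with probability $\frac12+m_K/d$. Under any other process, this probability is at most $\frac12+m_K/d$ on some issue.\hfill$\blacksquare$
\end{ex}

Write $S_d=S_d^{(1)}$ and $\rho_d=\Prob[S_d>0]$. The function $M(s)=\Exp e^{sS_1}$ is strictly convex, has $M'(0)<0$, and tends to infinity as $s\to\infty$. It therefore has a unique minimizer $\theta>0$, and we define
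\[
I=-\ln M(\theta)>0.
\]
Reweighting the law of $S_1$ by $e^{\theta S_1+I}$ gives the \emph{tilted} law, which has mean $0$ and variance $\sigma^2>0$.

We often use Hoeffding's inequality~\cite{Hoeffding}: for independent $y_i\in[0,1]$, the sum $\sum_iw_iy_i$ deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2u^2/\sum_iw_i^2)$.

\section{Optimal Representative Democracy with One Tier}
In this section only, we assume that $F$ is \emph{regular}: it has a bounded density and is supported in $[a,1-a]$ for some $a>0$.

\subsection{Optimal Group Size}
Call $K^*$ optimal if, together with some selection process, it maximizes the probability of success in Example~\ref{ex:ms}.

\begin{thm}[Optimal group size]\label{thm:size}
Let $\epsilon>0$. For all sufficiently large $d$, and then all sufficiently large $n$, every optimal group size satisfies
\[
K^*=(1\pm\epsilon)\,e^{2-\gamma}\,\theta\sigma\sqrt{2\pi d}\;e^{Id}.
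\]
Moreover, \textsc{max-sum} attains the best exponential rate of decay, in $n$, of the failure probability.
\end{thm}
A group much smaller than $1/\rho_d$ rarely contains anyone with a positive score. Beyond that size, the best score grows only logarithmically while the number of representatives falls in proportion. The next lemma makes this precise.

\begin{lem}[Tail of the score]\label{lem:tail}
As $d\to\infty$, we have $\rho_d\sim e^{-Id}/(\theta\sigma\sqrt{2\pi d})$, and $\Prob[S_d>u]\sim\rho_de^{-\theta u}$ uniformly for $|u|\le d^{1/3}$. For large $d$, we have $\Prob[S_d>u]\le2\rho_de^{-\theta u}$ for all real $u$.
\end{lem}
\begin{proof}
Let $g_d$ be the density of a sum of $d$ independent tilted variables. Then
\[
\Prob[S_d>u]=e^{-Id-\theta u}\int_0^\infty e^{-\theta v}g_d(u+v)\,dv.
\]
The tilted density is bounded, so the local limit theorem~\cite[Chapter VII]{Petrov} gives
\[
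\sup_z\left|\sigma\sqrt{2\pi d}\,g_d(z)-e^{-z^2/(2\sigma^2d)}\right|\to0.
\]
Substituting proves all three claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Write $z_+=\max(z,0)$ and let
\[
J(K)=-\frac1{2K}\ln\left(1-\frac{4(m_K)_+^2}{d^2}\right).
\]
Fix $d$ and $K$. A majority of $L$ independent votes of competence $\mu>\frac12$ fails with probability $(4\mu(1-\mu))^{L/2}e^{o(L)}$. By Example~\ref{ex:ms}, every selection process fails with probability at least $e^{-nJ(K)+o(n)}$. A union bound over the issues shows that \textsc{max-sum} matches this rate.

For every $K$, all representatives are wrong on the first issue with probability at least $a^{n/K}$. Hence, if $J$ is positive somewhere, the optimal sizes stay bounded as $n\to\infty$ and eventually maximize $J$. It remains to locate the maximizers of $J$ for large $d$.

Put $x=K\rho_d$ and $Y=\theta\max_{i\le K}S_d^{(i)}$. Let $x$ range over a compact subset of $(0,\infty)$. Lemma~\ref{lem:tail} gives $\Prob[Y\le v]=\exp(-xe^{-v})+o(1)$, and this Gumbel law has mean $\ln x+\gamma$. The lemma also gives
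\[
\Prob[Y>v]\le2xe^{-v}\quad(v\ge0),\qquad
\Prob[Y\le-v]\le\exp(-xe^v/2)\quad(0\le v\le\theta d^{1/3}).
\]
Since $Y\ge-\theta d/2$, values below $-\theta d^{1/3}$ contribute $o(1)$ to $\Exp Y$. So the means converge, and uniformly on the compact set,
\begin{equation}\label{eq:gumbel}
\theta m_K=\ln x+\gamma+o(1),\qquad
\frac{\theta^2d^2}{2\rho_d}J(K)=\frac{(\ln x+\gamma)_+^2}{x}+o(1).
\end{equation}
The upper tail bound holds for every $K$, and integrating it gives $(m_K)_+=O(\min\{x,1+|\ln x|\})$. As $m_K/d\le\frac12-a$, it follows that
\[
\frac{d^2}{\rho_d}J(K)=O\left(\frac{\min\{x,1+|\ln x|\}^2}{x}\right).
\]
This tends to $0$ as $x\to0$ or $x\to\infty$, uniformly in large $d$. The function $(\ln x+\gamma)_+^2/x$ has its unique maximum at $x=e^{2-\gamma}$, and the available values of $x$ have spacing $\rho_d\to0$. Thus $\max J>0$, and all maximizers satisfy $K\rho_d\to e^{2-\gamma}$.
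\end{proof}

\subsection{Consistent Legislatures}
We now compare \textsc{max-sum} with all legislatures.

\begin{thm}[Threshold for one tier]\label{thm:one}
Let $D(n)=(\ln n-\frac52\ln\ln n-\ln\ln\ln n)/I$. There is a constant $B$ such that the following holds whenever $d=d(n)\to\infty$.

(i) If $d\le D(n)-B$, then \textsc{max-sum} with a suitable group size is consistent.

(ii) If $d\ge D(n)+B$, then no design with one tier is consistent.
\end{thm}
\begin{proof}
Let $\lambda=n\rho_d/(d^2\ln d)$. By Lemma~\ref{lem:tail}, $\lambda$ has the order of $ne^{-Id}d^{-5/2}/\ln d$. This expression decreases in $d$, and at $d=D(n)+y$ it tends to $I^{5/2}e^{-Iy}$. So it suffices to prove (i) when $\lambda\ge2\theta^2$ and (ii) when $\lambda\le a\theta^2/128$.

For (i), take $K=\lceil e^2/\rho_d\rceil$. For large $n$ we have $m_K\ge2/\theta$ by~\eqref{eq:gumbel}, and $L\ge n\rho_d/8$. The failure probability is at most
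\[
d\exp(-2Lm_K^2/d^2)\le d^{1-\lambda/\theta^2}\le1/d.
\]

For (ii), we first note an elementary fact. Let $Z$ be a centered weighted sum of independent Bernoulli variables whose means lie in $[a/2,1-a]$. Each Bernoulli variance is at least $a/4$, so $\Exp Z^4\le(3+4/a)(\Exp Z^2)^2$. The Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:pz}
\Prob[Z\le0]\ge\frac{(\Exp|Z|)^2}{4\Exp Z^2}\ge\frac{(\Exp Z^2)^2}{4\Exp Z^4}\ge b:=\frac1{4(3+4/a)}.
\end{equation}

Put $u_i=(S_d^{(i)})_+/d$. By Lemma~\ref{lem:tail},
\[
\Exp\sum_iu_i^2\le\frac{4n\rho_d}{\theta^2d^2}\le\frac a{32}\ln d,\qquad
\Prob\left[\max_iu_i>\frac a4\right]\le2n\rho_de^{-\theta ad/4}=o(1).
\]
So with probability at least $\frac12-o(1)$, we have $\sum_iu_i^2\le\frac a{16}\ln d$ and $\max_iu_i\le\frac a4$. Fix such competences and any weights $w$. Define $U=\sum_iw_iu_i$ and the margins $\Delta_j=\sum_iw_i(q_{ij}-\frac12)$. The average margin is at most $U$.

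If some $\Delta_j\le0$, then issue $j$ fails with probability at least $b$ by~\eqref{eq:pz}. Otherwise at least half of the issues have $\Delta_j\le2U$. For such an issue, let $P$ be the law of its votes, and let $Q$ be the law with competences $q_{ij}-2u_i$. The margin under $Q$ is nonpositive, so $Q[\text{failure}]\ge b$. By Cauchy--Schwarz,
\[
b^2\le P[\text{failure}]\;\Exp_P\left(\frac{dQ}{dP}\right)^2
=P[\text{failure}]\prod_i\left(1+\frac{4u_i^2}{q_{ij}(1-q_{ij})}\right)
\le P[\text{failure}]\,\sqrt d.
\]
The issues are independent given the competences, so in this case success has probability at most $(1-b^2/\sqrt d)^{d/2}=o(1)$. Altogether, the design fails with probability at least $b/2-o(1)$.
\end{proof}

\subsection{Numerical Example}\label{sec:num}
For $F=\text{Uniform}[0.45,0.52]$ we have $I\approx0.2927$ and $\theta\sigma\approx0.70$. With one issue, the optimal group size reported in~\cite{MX} is $9$. The asymptotic formula of Theorem~\ref{thm:size} takes the following approximate values.
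\begin{center}
\begin{tabular}{c|c|c|c|c}
Issues&10&20&30&40\\\hline
Group size&430&11{,}000&260{,}000&5{,}600{,}000
\end{tabular}
\end{center}
For $d=100$ and $n=235$ million, the probability that any voter has a nonnegative score is at most $ne^{-100I}<10^{-4}$, as claimed in the introduction.

\section{Optimal Representative Democracy with Multiple Tiers}
We no longer assume that $F$ is regular.

\subsection{The Logarithmic Barrier}
Unconditionally, the votes are i.i.d.\ Bernoulli variables with mean $p$. Our main theorem needs only independence and an upper bound on the means, so it also covers voters of unequal ability and issues of unequal difficulty.

\begin{thm}[Logarithmic barrier]\label{thm:main}
For each $p\in(0,\frac12)$ there is a constant $C$ with the following property. Let the votes $x_{ij}$ be independent with $\Prob[x_{ij}=1]\le p$. Let $t\ge1$, $0<\epsilon\le1$ and
\[
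d\ge C^t\epsilon^{-4}\ln n.
\]
Then, with probability at least $1-e^{-\epsilon^2d/4}$, all hierarchies $H$ with at most $t$ tiers simultaneously satisfy
\[
\frac1d\sum_{j=1}^dH(x^j)\le p+\epsilon.
\]
\end{thm}
The idea is to replace a hierarchy by a random formula whose size does not depend on $n$. The formula almost always outputs $1$ when the hierarchy does, yet on fresh votes it outputs $1$ with probability barely above $p$. There are too few small formulas for any of them to fit a long agenda by luck.

The difficulty is that a body may sit exactly at its quota, so that a sample of its members cannot predict its decision. We resolve doubtful cases in favor of $1$. This costs no more than making all members but the heaviest slightly more competent, and the first lemma shows that such a gain is harmless.

Define constants $p<p_1<p_2<\frac12$ and $\beta>0$ by
\[
\left(\frac{p_2}{1-p_2}\right)^2=\frac p{1-p},\qquad p_1=\frac{p+p_2}2,\qquad\beta=p_2-p_1.
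\]
We number the members of a body $0,1,\dots,m$ so that $w_0\ge w_1\ge\dots\ge w_m$, and we set $w_{m+1}=0$. All constants in this subsection depend only on $p$.

\begin{lem}[The heaviest member]\label{lem:heavy}
Let a body $f$ receive independent inputs, where $y_0$ has mean $p_0\ge p$ and the others have mean $p_2$. Then $\Prob[f(y)=1]\le p_0$.
\end{lem}
\begin{proof}
Let $T=\sum_{i\ge1}w_i(2y_i-1)$. Conditioning on $y_0$ gives
\[
\Prob[f(y)=1]\le p_0-p_0\Prob[T<-w_0]+(1-p_0)\Prob[T>w_0].
\]
Let $\Prob'$ be the law under which $y_1,\dots,y_m$ have mean $1-p_2$. Then $\Prob[T<-w_0]=\Prob'[T>w_0]$, so it suffices to prove
\begin{equation}\label{eq:walk}
\Prob[T>w_0]\le\frac p{1-p}\,\Prob'[T>w_0].
\end{equation}
Consider the walk $Z_r=\sum_{i=1}^r(2y_i-1)$. Summation by parts gives $T=\sum_{r=1}^m(w_r-w_{r+1})Z_r$. If the walk never reaches $2$, then $T\le w_1\le w_0$.

We may therefore split the event $\{T>w_0\}$ according to the path of the walk up to its first visit to $2$. Each such path has two more ones than zeros. Its probability under $\Prob$ is thus $(p_2/(1-p_2))^2=p/(1-p)$ times its probability under $\Prob'$. Given the path, the event is increasing in the remaining inputs, so it is at least as likely under $\Prob'$ as under $\Prob$. Summing over paths proves~\eqref{eq:walk}.
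\end{proof}

A \emph{gate} is a function $\mathbf 1[\sum_iv_iy_i>\tau]$ with all $v_i\ge0$ and an arbitrary real $\tau$. Gates are monotone.

\begin{lem}[Sampling a body]\label{lem:sample}
There is a constant $A$ such that for every body $f$ and $0<\delta\le\frac14$, there is a random gate $g$ that reads member $0$ and at most $A\ln(1/\delta)$ other members, and has these properties.

(a) If $f(y)=1$, then $\Prob[g(y)=0]\le\delta$.

(b) Let $p\le p_0\le1$. If the $y_i$ are independent of each other and of $g$, with $\Exp y_0\le p_0$ and $\Exp y_i\le p_1$ for $i\ge1$, then $\Prob[g(y)=1]\le p_0+2\delta$.
\end{lem}
\begin{proof}
Choose an integer $k=O(\ln(1/\delta))$ such that $e^{-k\beta^2/8}\le\delta$ and $\sum_{r>k}e^{-r\beta^2/2}\le\delta$. Let $W=\sum_{i>k}w_i$. If $W=0$, take $g=f$ and use Lemma~\ref{lem:heavy} and monotonicity.

Otherwise draw $i_1,\dots,i_k$ independently from $\{k+1,\dots,m\}$, choosing $i$ with probability $w_i/W$. Set
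\[
V(y)=\sum_{i=0}^mw_iy_i,\qquad
\widehat V(y)=\sum_{i=0}^kw_iy_i+\frac Wk\sum_{h=1}^ky_{i_h},\qquad
g(y)=\mathbf 1\left[\widehat V(y)>\frac12-\frac{\beta W}4\right].
\]
For fixed $y$, each of the events $\widehat V\le V-\beta W/4$ and $\widehat V\ge V+\beta W/4$ has probability at most $\delta$. This proves (a). It also reduces (b) to
\begin{equation}\label{eq:near}
\Prob\left[V(y)>\tfrac12-\tfrac{\beta W}2\right]\le p_0+\delta.
\end{equation}

By monotonicity, assume that the means are exactly $p_0$ and $p_1$. For $i\ge1$, take independent uniform $U_i\in[0,1]$ and write
\[
y_i=\mathbf 1[U_i<p_1],\qquad z_i=\mathbf 1[U_i<p_2].
\]
Let $z_0=y_0$. The differences $z_i-y_i$ for $i\ge1$ are independent Bernoulli variables of mean $\beta$. With probability at least $1-\delta$, their partial sums $N_r$ satisfy $N_r\ge\beta r/2$ for all $k<r\le m$. On that event,
\[
V(z)-V(y)=\sum_{r=1}^m(w_r-w_{r+1})N_r
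\ge\frac\beta2\sum_{r=k+1}^mr(w_r-w_{r+1})
=\frac\beta2(kw_{k+1}+W)\ge\frac{\beta W}2.
\]
Hence the left side of~\eqref{eq:near} is at most $\Prob[f(z)=1]+\delta$, and Lemma~\ref{lem:heavy} finishes the proof.
\end{proof}

A \emph{formula} is a tree of gates whose leaves are labeled by voters, with repetitions allowed. Its \emph{size} is its number of nodes. Let $X\in\{0,1\}^n$ have independent coordinates of mean $p$, independent of everything else.

\begin{dfn}
An \emph{$\epsilon$-sketch} of a hierarchy $H$ is a random formula $G$, using only voters of $H$, such that

(a) $\Prob[G(x)=0]\le\epsilon$ for every $x$ with $H(x)=1$, and

(b) $\Prob[G(X)=1]\le p+\epsilon$, where the probability is over both $G$ and $X$.
\end{dfn}

\begin{lem}[Small sketches]\label{lem:sketch}
There is a constant $C_0\ge1$ such that, for all $t\ge0$ and $0<\epsilon\le1$, every hierarchy with at most $t$ tiers has an $\epsilon$-sketch whose size is always at most $C_0^t/\epsilon$.
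\end{lem}
\begin{proof}
We use induction on $t$, for all $\epsilon$ at once. A single voter is her own sketch. Fix a constant $\epsilon_0\in(0,\frac14)$ with $(p+\epsilon_0)/(1-2\epsilon_0)\le p_1$.

Let the root be the body $f$, with subhierarchies $H_0,\dots,H_m$ in order of decreasing weight. Make the following choices independently.
\begin{itemize}
\item Take the gate $g$ of Lemma~\ref{lem:sample} with $\delta=\epsilon/4$. It reads at most $\ell=\lceil A\ln(4/\epsilon)\rceil$ members other than $0$.
\item Let $G_0$ be an $(\epsilon/2)$-sketch of $H_0$.
\item For each $i\ge1$, draw $r=\lceil\ln(4\ell/\epsilon)/(2\epsilon_0^2)\rceil$ independent $\epsilon_0$-sketches of $H_i$. Let $G_i$ output $1$ when more than $(1-2\epsilon_0)r$ of them do.
\end{itemize}
Let $G=g(G_0,\dots,G_m)$, keeping only the subformulas that $g$ reads.

For (a), fix $x$ with $H(x)=1$ and put $y_i=H_i(x)$. We have $g(y)=1$ except with probability $\epsilon/4$. We have $G_0(x)\ge y_0$ except with probability $\epsilon/2$. For each $i\ge1$, Hoeffding's inequality gives $G_i(x)\ge y_i$ except with probability $e^{-2\epsilon_0^2r}\le\epsilon/(4\ell)$. Condition on $g$ and take a union bound over the members that it reads. By monotonicity, $\Prob[G(x)=0]\le\epsilon$.

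For (b), Markov's inequality gives
\[
\Prob[G_i(X)=1]\le\frac{p+\epsilon_0}{1-2\epsilon_0}\le p_1\qquad(i\ge1).
\]
The variables $G_0(X),\dots,G_m(X)$ are independent, because the subhierarchies have disjoint sets of voters. Lemma~\ref{lem:sample}(b) with $p_0=p+\epsilon/2$ now gives $\Prob[G(X)=1]\le p+\epsilon$.

Finally, the size of $G$ is at most
\[
1+\frac{2C_0^{t-1}}\epsilon+\ell\left(1+\frac{rC_0^{t-1}}{\epsilon_0}\right).
\]
Since $\ell r=O(\ln^2(4/\epsilon))=O(1/\epsilon)$, this is at most $C_0^t/\epsilon$ when $C_0$ is large enough in terms of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\lfloor4C_0^t/\epsilon\rfloor$. We count the functions computed by formulas of size at most $s$. There are at most $4^s$ ordered trees and $n^s$ labelings of the leaves. A gate with $m$ inputs computes one of at most $2\sum_{i=0}^m\binom{2^m-1}i\le2^{m^2+1}$ Boolean functions~\cite{Cover}. The total is at most
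\[
4^sn^s2^{s^2+s}\le n^{5s^2}.
\]
Each such function $G$ is monotone, so $\Exp G(x^j)\le\Exp_XG(X)$. By Hoeffding's inequality and a union bound, all of them satisfy
\begin{equation}\label{eq:uniform}
\frac1d\sum_jG(x^j)\le\Exp_XG(X)+\frac\epsilon2,
\end{equation}
except with probability $n^{5s^2}e^{-\epsilon^2d/2}$. For $C=320C_0^2$, this probability is at most $e^{-\epsilon^2d/4}$.

Fix votes for which~\eqref{eq:uniform} holds for all these functions. Let $H$ be any hierarchy with at most $t$ tiers, and let $G$ be its $(\epsilon/4)$-sketch from Lemma~\ref{lem:sketch}. Averaging~\eqref{eq:uniform} over $G$ gives
\[
\frac1d\sum_jH(x^j)\le\frac\epsilon4+\Exp_G\frac1d\sum_jG(x^j)
\le\frac\epsilon4+\left(p+\frac\epsilon4\right)+\frac\epsilon2=p+\epsilon.\qedhere
\]
\end{proof}

\subsection{Optimal Number of Tiers}
We next construct hierarchies that gain a constant factor with every tier. They are optimal within the following class.

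\begin{dfn}
A body is \emph{primary} if one of its members is a voter. A hierarchy is \emph{diffuse} if each primary body consists only of voters and gives each of them weight at most $1/\ln^2d$. The other bodies are unrestricted.
\end{dfn}

\begin{thm}[Each tier doubles the threshold]\label{thm:double}
Fix $0<\eta<\kappa=1-\log_32$.

(i) Fix $t\ge1$. If $d\le(1-\eta)2^{t-1}(\ln n)/I$, then some design of diffuse hierarchies with $t$ tiers is consistent. If $d\ge(1+\eta)2^{t-1}(\ln n)/I$, then every such design succeeds with probability $o(1)$.

(ii) Allow any number of tiers, but require equal weights within each body. If $d\le n^{\kappa-\eta}$, then some design of diffuse hierarchies with $O(\log(2+d/\ln n))$ tiers is consistent. If $d\ge n^{\kappa+\eta}$, then every design of diffuse hierarchies succeeds with probability $o(1)$.

The consistent designs use only \textsc{max-sum} elections and simple majority votes.
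\end{thm}
A body needs only half of its members to be right on any one issue, so each member can specialize in half of the agenda. At the bottom, a primary body can specialize in about $(\ln n)/I$ issues. The two lemmas prove the two directions of this last claim.

\begin{lem}[Electing specialists]\label{lem:elect}
For each $\eta>0$ there is $c>0$ such that, for large $k$ and all $K\ge e^{(1+\eta)Ik}$, the \textsc{max-sum} winner among $K$ voters on $k$ given issues is correct on each of them with probability at least $\frac12+c$.
\end{lem}
\begin{proof}
Tilt the law of $S_1$ with a parameter $\theta'>\theta$, and call the resulting mean $3c>0$. By the law of large numbers under this tilt,
\[
\Prob[2ck\le S_k\le4ck]\ge(1-o(1))M(\theta')^ke^{-4c\theta'k}\ge(1-o(1))e^{-(I+4c\theta')k}.
\]
As $\theta'\downarrow\theta$ we have $c\to0$, so we can arrange that $4c\theta'<\eta I$. The largest of the $K$ scores is then at least $2ck$ with probability $1-o(1)$. It is always at least $-k/2$, so its mean is at least $ck$ for large $k$. Now apply Example~\ref{ex:ms}.
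\end{proof}

\begin{lem}[The limit of specialization]\label{lem:limit}
Fix $\eta>0$, and suppose $d\ge k=\lceil(1+\eta)(\ln n)/I\rceil$. There is $c>0$ such that the following holds with probability $1-o(1)$. For every weight vector with entries at most $1/\ln^2d$, fewer than $k$ issues satisfy $\sum_iw_iq_{ij}\ge\frac12-c$.
\end{lem}
\begin{proof}
Call a voter \emph{qualified} for a set of $k$ issues if her average competence on the set is at least $\frac12-2c$. For a small enough constant $c<\frac14$, this has probability at most
\[
e^{-(I-2\theta c)k}\le n^{-1-\eta/2}.
\]
A given set therefore has $r$ or more qualified voters with probability at most $n^{-r\eta/2}$. There are at most $d^k=n^{O(\ln d)}$ sets. So for some $r=O(\ln d)$, with probability $1-o(1)$ every set has fewer than $r$ qualified voters.

On this event, the average of $\sum_iw_iq_{ij}$ over any $k$ issues is at most $\frac12-2c+r/\ln^2d$. This is less than $\frac12-c$ for large $n$, because $d\ge k\to\infty$.
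\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
\emph{Impossibility.} Apply Lemma~\ref{lem:limit} with $\eta/2$. Condition on competences that satisfy its conclusion, and on the chosen hierarchy. Let $N_v$ be the number of issues on which the body $v$ is correct. For a primary body, Hoeffding's inequality gives
\[
\Exp(N_v-k)_+\le de^{-2c^2\ln^2d}=o(1).
\]
Suppose that $N_{\rm root}\le\sum_v\alpha_vN_v$ always holds, where $v$ ranges over primary bodies and the coefficients $\alpha_v\ge0$ depend only on the hierarchy and sum to $\alpha$. By Markov's inequality,
\begin{equation}\label{eq:root}
N_{\rm root}\le\alpha(k+1)\quad\text{with probability }1-o(1).
\end{equation}

A body is correct only if correct members hold more than half of its weight. Hence a nonprimary body satisfies $N_v\le2\sum_iw_iN_i$, the sum being over its members. Iterating gives $\alpha\le2^{t-1}$, and~\eqref{eq:root} proves the negative part of (i).

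A nonprimary body with $m$ equally weighted members satisfies $N_v\le\sum_iN_i/(\lfloor m/2\rfloor+1)$. We have $m^{\log_32}\le\lfloor m/2\rfloor+1$ for every $m\ge1$. This is clear for $m\le2$. For $m\ge3$, it holds because the convex function $(m+1)/2-m^{\log_32}$ vanishes at $1$ and $3$. If the subtree of member $i$ contains $P_i$ primary bodies, concavity gives
\[
\frac{\sum_iP_i^\kappa}{\lfloor m/2\rfloor+1}
\le\frac{m^{1-\kappa}}{\lfloor m/2\rfloor+1}\Big(\sum_iP_i\Big)^\kappa
\le\Big(\sum_iP_i\Big)^\kappa.
\]
By induction $\alpha\le n^\kappa$, and~\eqref{eq:root} proves the negative part of (ii).

\emph{Construction.} Let $m=2r-1\ge3$. Take a complete $m$-ary tree of simple majority bodies, with $m^{t-1}$ primary bodies at the bottom. We give each body a \emph{portfolio} of issues, without looking at the competences. The root gets all issues. A nonprimary body splits its portfolio into $m$ nearly equal blocks, arranged in a cycle, and gives its $i$th member the $r$ consecutive blocks starting at block $i$.

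Each issue in a portfolio is passed to a majority of the members. So the root is correct on all issues whenever each primary body is correct on its own portfolio. A portfolio of size $s$ produces portfolios of size at most $(r/m)s+r$. Since $r/m\le\frac23$, primary portfolios have size at most
\begin{equation}\label{eq:portfolio}
(r/m)^{t-1}d+3r.
\end{equation}

Let $k$ be an integer at least~\eqref{eq:portfolio}. Pad each primary portfolio to size $k$ with fictitious issues, whose competences the designer draws from $F$. Give each primary body $L=\lceil\ln^2n\rceil$ seats. Fill each seat from its own group of $K=\lfloor n/(m^{t-1}L)\rfloor$ voters, by \textsc{max-sum} on the portfolio. The hierarchy is diffuse because $d\le n$. If $k=\Theta(\ln n)$ and Lemma~\ref{lem:elect} applies, the failure probability is at most $m^{t-1}ke^{-2c^2L}=o(1)$. It remains to choose the parameters.

For (i), fix $m$ so large that $(1-\eta)(1+1/m)^{t-1}<1-\eta/2$. Then $k=\lfloor(1-\eta/2)(\ln n)/I\rfloor$ exceeds~\eqref{eq:portfolio} for large $n$, and $K=n^{1-o(1)}\ge e^{(1+\eta/2)Ik}$.

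For (ii), take $m=3$ and $k=\lfloor\eta(\ln n)/(2I)\rfloor$. Let $t\ge1$ be least with $(2/3)^{t-1}d\le k-6$. Then $t=O(\log(2+d/\ln n))$ and $(3/2)^{t-1}\le d$. Since $3^\kappa=3/2$, we get $3^{t-1}\le d^{1/\kappa}\le n^{1-2\eta}$. Hence $K\ge n^\eta\ge e^{2Ik}$ for large $n$.
\end{proof}

Combining this construction with Theorem~\ref{thm:main} for $\epsilon=\frac12$ determines the order of the number of tiers needed among \emph{all} hierarchies.

\begin{coro}[Optimal number of tiers]\label{cor:tiers}
Suppose $d/\ln n\to\infty$ and $d\le n^{\kappa-\eta}$ for a fixed $\eta>0$. Then $\Theta(\log(d/\ln n))$ tiers are necessary and sufficient for a consistent design.
\end{coro}

\subsection{Realizing Consistency Beyond the Barrier}
The proof of Theorem~\ref{thm:main} used disjoint memberships in Lemma~\ref{lem:sketch} and the quota $\frac12$ in Lemma~\ref{lem:heavy}. Neither assumption can be dropped.

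In an \emph{overlapping system}, a voter or a body may be a member of several bodies, so the tree becomes an acyclic directed graph. Its number of tiers is the length of a longest path. In a \emph{hierarchy with vetoes}, the tree is kept, but a body may require unanimity to answer ``yes'', or unanimity to answer ``no''. In both cases one rule decides all issues, and the designer does not know which answers are correct.

\begin{thm}[Overlap and vetoes]\label{thm:escape}
Let $h\ge1$ satisfy $(1-p)^{2^h}<\frac12$. There is $c>0$ such that:

(i) If $d\le e^{cn}$, then some design of overlapping systems with $2h+2$ tiers is consistent. No design of overlapping systems is consistent if $d(1-p)^n\to\infty$.

(ii) If $d\le c\sqrt{n/\ln n}$, then some design of three-tier hierarchies with vetoes is consistent, whatever the correct answers are.
\end{thm}
In particular, four tiers suffice in (i) whenever $p\ge0.3$.

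\begin{proof}
Choose $\zeta>0$ with $\Prob[q_{11}\ge\frac12+\zeta]>0$. Give each ordered pair $(u,v)$ of issues, including $u=v$, a pool of $N$ voters. Let the \emph{panel} $B_{uv}$ be the simple majority of those in the pool whose competence is at least $\frac12+\zeta$ on both $u$ and $v$. By Hoeffding's inequality, the panel has $\Omega(N)$ members and is correct on both issues, except with probability $e^{-\Omega(N)}$. So, except with probability $d^2e^{-\Omega(N)}$,
\begin{equation}\label{eq:cross}
\text{on each issue $j$, all panels in row $j$ and in column $j$ are correct.}
\end{equation}
For (i), every pool is the whole population. For (ii), the pools are disjoint and $N=\lfloor n/d^2\rfloor$. In both cases~\eqref{eq:cross} holds with probability $1-o(1)$ if $c$ is small, and we work on that event.

For (ii), answer ``yes'' exactly when some row of panels unanimously says ``yes''. If the correct answer to issue $j$ is ``yes'', then row $j$ is such a row. If it is ``no'', then column $j$ blocks every row.

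For (i), define a \emph{chaired body} to have $d$ ordinary members of weight $1/(2d-1)$ and a chair of weight $(d-1)/(2d-1)$. It follows the chair unless all ordinary members oppose her. Given two voters or bodies $y$ and $z$, let $R_u$ be the body with chair $y$ and ordinary members $B_{u1},\dots,B_{ud}$. Let $y\circ z$ be the body with chair $z$ and ordinary members $R_1,\dots,R_d$.

We claim that $y\circ z$ is correct on issue $j$ whenever at least one of $y$ and $z$ is. If $y$ is correct, then in each $R_u$ she is supported by $B_{uj}$. So all the $R_u$ are correct, and they prevail regardless of $z$. If $z$ is correct, then she is supported by $R_j$, whose ordinary members are all correct. This proves the claim.

Split the voters into $\lfloor n/2^h\rfloor$ disjoint blocks of size $2^h$. Combine each block with $\circ$ along a complete binary tree, which takes $2h+1$ tiers including the panels. The resulting body is correct whenever some voter in its block is. On each issue, the blocks contain a correct voter independently, each with probability $1-(1-p)^{2^h}>\frac12$. With probability $1-de^{-\Omega(n)}$, a majority of the blocks do so on every issue. A final simple majority of the block bodies is then correct on all issues.

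Conversely, if $d(1-p)^n\to\infty$, then with probability $1-o(1)$ there is an issue on which every voter is wrong. Every body is wrong on that issue too.
\end{proof}

Chaired bodies also show that the ceiling in Theorem~\ref{thm:main} can be reached without losing the issues that direct democracy gets right.

\begin{ex}[A Mixed Agenda]
Suppose $\ln n\ll d\le n/\ln^2n$. Add at most $n$ \emph{easy} issues, whose competences are drawn independently from a fixed distribution with mean above $\frac12$. With high probability, direct democracy gets all easy issues right and all $d$ original issues wrong.

Now pick one voter as chair and split the others into $d$ pools. From pool $j$, form a panel of those with competence at least $\frac12+\zeta$ on issue $j$, and make these panels the ordinary members of a chaired body. With high probability, every panel is correct on every easy issue, and panel $j$ is correct on issue $j$. The body is then correct on all easy issues and on each original issue on which the chair is correct. These make up a fraction $p-o(1)$ of the original issues. By Theorem~\ref{thm:main}, no hierarchy with a bounded number of tiers gets more than $o(d)$ further issues right.\hfill$\blacksquare$
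\end{ex}

\section{Summary and Future Work}
Representation can correct a population that is wrong on average, but a hierarchy with a bounded number of tiers can do so reliably only on agendas of $O(\ln n)$ independent issues. For one legislature we located the threshold up to an additive constant and found the optimal group size. For diffuse hierarchies each tier doubles the threshold. Overlapping memberships raise it to $e^{\Theta(n)}$.

Several questions remain. For unrestricted weights, our bounds on the gain per tier are $2$ and $C(p)$, and we do not know the exact rate. The chairs in Theorem~\ref{thm:escape} sit in as many as $d$ bodies; does the barrier survive if everyone holds a bounded number of seats? Finally, our impossibility results rely on independence across issues. It would be useful to know what replaces $d$ when competences on different issues are correlated.

\end{document}
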